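\documentclass{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathcal{R}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\Cl}{\mathfrak{H}}
\newcommand{\reset}{{\curvearrowleft}}
\newcommand{\Vx}{V_\mathit{expert}}
\newcommand{\nul}{\mathit{null}}
\newcommand{\up}{\mathsf{up}}
\newcommand{\tick}{\mathsf{tick}}
\newcommand{\tock}{\mathsf{tock}}
\newcommand{\try}{\mathtt{try}}
\newcommand{\wait}{\mathtt{wait}}
\newcommand{\walk}{\mathtt{walk}}
\newenvironment{pf}{\noindent{\bf Proof}\ }{\hfill$\blacksquare$\par\medskip}

\title{A Log-Diameter Law for Learning Reward\\ Machines Online in Small Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

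\maketitle

\begin{abstract}
\noindent An agent acts in a known, resettable Markov decision process, and its rewards come from an unknown Mealy machine with $n$ nodes. Rens, Raskin, Reynouard and Marra showed how such an agent can eventually earn a value supplied by a domain expert. We ask how much reward must be lost on the way, in the worst case. We fix the sets of actions and observations. We assume that the product of environment and machine has diameter at most $D$, that the expert value is at least $1/D$ below the optimum, and that $n$ and $D$ are known.

For one-state environments with $k\ge2$ stochastic observations and at least two actions, and for $n^2\le D\le 2^n$, the optimal loss is $(\log D)^{(k-1+o(1))n}$. It remains $(\log D)^{\Theta(n)}$ for any fixed number of states. The original framework can lose $D^{\Omega(n)}$. So the base of the exponential can be lowered from a power of $D$ to a power of $\log D$, and no further.

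Moreover, for polynomial $D\ge n^2$, at least three actions and four observations, and $s\le n$ environment states, the optimal loss is $2^{\Theta(n\min\{s\log\log n,\,\log n\})}$. The bounds concern reward, not computation time.
\end{abstract}

\section{\uppercase{Introduction}}

\noindent When rewards depend on the history, an agent can know its environment perfectly and still have no idea how close it is to being paid. A common model of this situation is a Markov decision process (MDP) whose observations drive a hidden finite automaton, called a \emph{Mealy reward machine} (MRM).

Rens, Raskin, Reynouard and Marra \cite{rrrm20} proposed an online framework for this model. The MDP is known, the system can be reset at any time, and an expert names an achievable mean payoff $\Vx$. The agent infers a hypothesis with the $L^*$ algorithm \cite{a87}. It exploits the hypothesis if this promises $\Vx$, and otherwise it plays uniformly at random to find a counter-example. Their main theorem says that $\Vx$ is attained eventually, with probability one. It does not bound the reward that is lost before then.

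In this work, we determine how good such a bound can be. Some measure of the speed of the system has to appear in it, because even an agent that knows the machine may need a long time to get anywhere. We use the usual one, a bound $D$ on the \emph{diameter} of the product of MDP and machine. An agent that knows the machine falls behind $\Vx$ by at most $D$. We also assume that the expert leaves a margin of at least $1/D$ below the optimum.

Two answers suggest themselves. If the agent can produce each of the $k$ observations at will, then classical results on conformance testing put the cost at $k^n$, up to polynomial factors, for a machine with $n$ nodes. In any environment, the agent can try all $n^{\Theta(n)}$ transition graphs. For stochastic environments with a fixed number of states and polynomial $D$, we show that the truth lies strictly between these two, at $(\log n)^{\Theta(n)}$.

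Our contribution is a pair of matching bounds under the assumptions above. For environments with a single state and $k\ge 2$ random observations, and for $n^2\le D\le 2^n$, the optimal worst-case loss is
\[
(\log D)^{(k-1+o(1))\,n}
\]
(Theorem~\ref{th:one}). For polynomial $D$, and with at least three actions and four observations, environments with $s\le n$ states cost $(\log n)^{\Theta(ns)}$ until this reaches $n^{\Theta(n)}$ (Theorem~\ref{th:many}). The framework of \cite{rrrm20} can lose $D^{\Omega(n)}$ already with one state (Proposition~\ref{prp:framework}).

The lower bounds come from machines in which the agent is bound to fail many times and must know where each failure has left it. The upper bound rests on the fact that every state of the product can be reached by chaining controllers that each know only about $\log D$ nodes. Each controller makes progress with probability at least $1/(2D)$, however small the transition probabilities are.

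\paragraph{Related Work} Combination locks go back to Moore \cite{m56}. Vasilevskii \cite{v73} and Chow \cite{c78} settled the cost of testing a Mealy machine whose inputs can be chosen freely, and Peled, Vardi and Yannakakis \cite{pvy02} combined such tests with $L^*$. Larrauri and Bloem \cite{lb22} construct complete test suites when the inputs are restricted by a known automaton. Chance plays no part in the inputs in these works.

For unknown reward machines, Xu et al.\ \cite{x20} prove convergence in the limit, and Corazza et al.\ \cite{c26} bound the length of a shortest counter-example. A short counter-example can still be very improbable. Ronca and De Giacomo \cite{rd21} give PAC bounds for the more general regular decision processes. Their bounds depend on the probability that uniform play reaches a state, which can be $D^{-\Omega(n)}$ here. The weakness of uniform play is itself well known \cite{w91}. Regret polynomial in the diameter and the number of states is possible when the state is visible \cite{joa10}, and in particular when the reward machine is given \cite{b24}. We know of no earlier bound of the form $(\log D)^{\Theta(n)}$, from above or below.

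Two ingredients of our learner are adapted from earlier work. Lemma~\ref{lm:learn} is a probabilistic version of the counter-example analysis of Rivest and Schapire \cite{rs93}. That a known target value and a known margin permit bounded regret is familiar from bandits \cite{bpr13}.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:cost} defines the cost of learning and states the results. Section~\ref{sec:learner} describes the learner and Section~\ref{sec:guarantees} proves its guarantee. Section~\ref{sec:domains} constructs the worst-case domains, and the last section lists what remains open.

\section{\uppercase{Formal Preliminaries}}
\label{sec:prelim}

\noindent We fix a finite set $A$ of actions and a set $Z$ of $k\ge2$ observations. Constants in asymptotic notation may depend on $|A|$ and $k$. Logarithms are to base two.

An \emph{environment} $M=\langle S,T,q_0\rangle$ consists of
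\begin{itemize}
\item a finite set $S$ of states, with initial state $q_0$, and
\item for each $q\in S$ and $a\in A$, a distribution $T(q,a)$ on pairs $(z,q')$, where $z\in Z\cup\{\nul\}$ is what the agent observes and $q'$ is the next state.
\end{itemize}
An additional \emph{reset} action $\reset$ is always available. It leads to $q_0$ and produces the symbol $\reset$. We call the elements of $Z\cup\{\nul,\reset\}$ \emph{letters}.

An MRM $\R=\langle U,u_0,\delta_u,\delta_r\rangle$ has a finite set $U$ of nodes, a start node $u_0$, a transition function $\delta_u:U\times Z\to U$ and a reward function $\delta_r:U\times Z\to[0,1]$. We extend both functions to all letters. The letter $\nul$ leaves the node unchanged, the letter $\reset$ leads to $u_0$, and each of the two pays a constant in $[0,1]$. By adding unreachable nodes, we regard a machine with fewer than $n$ nodes as having $n$.

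The \emph{product} $M\otimes\R$ is the MDP obtained by feeding the letters of $M$ to $\R$. Its states are the pairs $(q,u)$ reachable from $(q_0,u_0)$. Its \emph{diameter} is the maximum, over all states $x$ and $y$, of the least expected number of steps needed to go from $x$ to $y$. Resets make the diameter finite, so the optimal mean payoff $V^*(\R)$ is the same from every state.

We use two standard facts on finite MDPs with rewards in $[0,1]$ and diameter at most $D$ \cite{p94,bt09}.
\begin{itemize}
\item[(F1)] For every target state, one memoryless deterministic strategy minimizes the expected time to reach it from all states.
\item[(F2)] Some memoryless deterministic strategy earns at least $tV^*-D$ in expectation in its first $t$ steps, for every $t$ and from every state.
\end{itemize}

In \cite{rrrm20}, the observation is a function of the action and the next state. This is a special case of our definition, so our upper bounds apply to it. Conversely, an environment in our sense takes that form once the last observation is stored in the state. This multiplies the number of states by at most $k+1$. If all positive probabilities are at least $p$, it turns a diameter $D_0$ into at most $(D_0+1)/p$, since one can go to a predecessor of the target and try the last step until it succeeds. Our examples all have diameter at most $D$ even after this conversion.

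\section{\uppercase{Modeling the Cost of Learning}}
\label{sec:cost}

\subsection{Running Example}

\noindent Consider an agent on a slippery surface. The environment $M_{b,p}$ has a single state. Its observations are $\up$ and the \emph{common} letters $z_1,\dots,z_b$. The action $\wait$ always produces $z_1$. The action $\try$ produces $\up$ with probability $p$, and each common letter with probability $(1-p)/b$. Any further actions in $A$ are copies of $\wait$.

The simplest task in $M_{1,p}$ is a \emph{staircase} of $n$ nodes. The letter $\up$ moves to the next node, $z_1$ changes nothing, and only the last node pays. An agent that keeps trying arrives after about $n/p$ steps. An agent that resets as often as it tries needs about $p^{-(n-1)}$ steps. Section~\ref{sec:domains} builds tasks in the same environment that are hard for \emph{every} agent.

\subsection{Shortfall with Respect to the Expert}

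\noindent Let $n,s\ge1$ and $D\ge2$ be integers. An \emph{agent} is a randomized strategy that may depend on $M$, $n$, $D$ and $\Vx$. It sees states, letters and rewards, but not the nodes of the machine.

\begin{definition}[Shortfall]
A pair $(\R,\Vx)$ is \emph{admissible} for $M$ if $\R$ has $n$ nodes, $M\otimes\R$ has diameter at most $D$, and $0\le\Vx\le V^*(\R)-1/D$. The \emph{shortfall} of an agent that receives rewards $r_1,r_2,\dots$ is
\[
\sup_{t\ge0}\ \mathbb{E}\Big[\,t\,\Vx-\sum_{i=1}^t r_i\Big].
\]
The cost of $M$ is the infimum, over agents, of the supremum of the shortfall over admissible pairs. We write $C(n,s,D)$ for the supremum of this cost over environments with at most $s$ states.
\end{definition}

Our two main results follow. In both, $n$ tends to infinity and the estimates are uniform in the stated ranges of $s$ and $D$.

\begin{theorem}
\label{th:one}
Let $|A|\ge2$, $k\ge2$ and $n^2\le D\le2^n$. Then
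\[
C(n,1,D)=(\log D)^{(k-1+o(1))\,n}.
\]
For every fixed $s$, we have $C(n,s,D)=(\log D)^{\Theta(n)}$, with constants depending on $s$.
\end{theorem}

\begin{theorem}
\label{th:many}
Let $|A|\ge3$ and $k\ge4$, and fix $c\ge2$. For $1\le s\le n$ and $n^2\le D\le n^c$,
\[
\log C(n,s,D)=\Theta\big(n\cdot\min\{s\log\log n,\ \log n\}\big).
\]
\end{theorem}

\subsection{Locks}

\noindent A \emph{lock} is an MRM with a \emph{goal} node that is reachable in the given environment. At the goal, every observation in $Z$ pays $1$ and leaves the node unchanged. All other rewards are $0$. Our examples never produce $\nul$, so their locks have $V^*=1$. We always pair them with $\Vx=1/2$.

The \emph{blind run} of an agent is its run when all rewards are replaced by $0$. It does not depend on the machine. The resets cut it into \emph{attempts}.

\begin{lemma}
\label{lm:lock}
Draw a lock at random, independently of the blind run of an agent. Suppose that for every $i$, the probability that there is an $i$-th attempt and that it leads the lock to its goal is at most $\theta\le1/8$. Then the agent has shortfall at least $1/(32\theta)$ on some lock in the support of the distribution.
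\end{lemma}
\begin{pf}
The true run agrees with the blind run until the goal is reached. Let $t=\lfloor1/(4\theta)\rfloor\ge1/(8\theta)$. The first $t$ steps belong to the first $t$ attempts, so they reach the goal with probability at most $t\theta\le1/4$. Averaged over the lock, their expected reward is at most $t/4$, whereas $t\,\Vx=t/2$.
\end{pf}

\begin{proposition}
\label{prp:framework}
For $|A|\ge2$, large $n$ and $D\ge n^2$, the framework of \cite{rrrm20} has shortfall $D^{\Omega(n)}$ on some admissible pair in a one-state environment.
\end{proposition}
\begin{pf}
Take the staircase with $p=D^{-1/5}$. Its diameter is at most $n/p\le D^{7/10}$. The initial queries of $L^*$ have length at most two and return only zeros, so the first hypothesis has value $0$. The framework then chooses uniformly from $A\cup\{\reset\}$ until it sees a reward. From any node, it climbs before it resets with probability $p/(1+p)$. Lemma~\ref{lm:lock} applies with $\theta=p^{n-1}$.
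\end{pf}

\section{\uppercase{The Learner}}
\label{sec:learner}

\subsection{Flow of Operation}
\label{sec:flow}

\noindent The learner alternates between learning and exploitation, as in \cite{rrrm20}. In place of membership queries and uniform play, it uses the following device.

\begin{definition}[Explorer]
A \emph{$\kappa$-explorer} is a randomized strategy that starts in $q_0$, ignores rewards, stops within $2nsD^2$ steps, and has two properties.
\begin{itemize}
\item With probability at least $\kappa$, it stops without taking any step.
\item For every $n$-node MRM $\Hy$ such that $M\otimes\Hy$ has diameter at most $D$, and for every state $y$ of $M\otimes\Hy$, it stops in $y$ with probability at least $\kappa$.
\end{itemize}
\end{definition}

Let $\varepsilon=1/(2D)$. The learner rounds all rewards down to multiples of $\varepsilon$. This leaves the diameter unchanged, lowers the optimal value by at most $\varepsilon$, and can only increase the shortfall. In this section and the next, $\R$ is the rounded machine.

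Let $\Cl$ be the set of machines $\Hy$ on a fixed set of $n$ nodes, with a fixed start node $h_0$, whose rewards are multiples of $\varepsilon$, whose product with $M$ has diameter at most $D$, and for which $V^*(\Hy)\ge\Vx+\varepsilon$. Up to renaming nodes, $\R\in\Cl$. Also
\[
|\Cl|\le n^{kn}(2D+1)^{kn+2}.
\]
For $\Hy\in\Cl$, let $\pi_\Hy$ be the strategy given by (F2) for $M\otimes\Hy$, extended arbitrarily to unreachable pairs. The learner can play $\pi_\Hy$ from any pair $(q,h)$, where $q$ is the current state, by simulating $\Hy$ from node $h$.

Given a $\kappa$-explorer, put
\begin{gather*}
E=2D(D+3),\qquad J=2sn^2,\qquad \eta=\frac1{(k+1)sE^2},\\
\gamma=\frac{\kappa\eta}{2(|A|+1)n},\qquad \rho=\frac{\gamma\eta}{nJ},\qquad K=\Big\lceil\frac{\ln(2J|\Cl|)}{\rho}\Big\rceil .
\end{gather*}
One \emph{cycle} of the learner proceeds as follows.
\begin{enumerate}
\item For rounds $j=1,\dots,J$, perform $K$ independent tests, and then choose any $\Hy_j\in\Cl$ that predicts all rewards seen in the cycle so far. A \emph{test} has three parts.
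\begin{enumerate}
\item Reset, and run the explorer.
\item With probability $1/2$, play one uniformly random action of $A\cup\{\reset\}$.
\item If $j>1$, choose $i<j$ and a node $h$ uniformly at random, and play $\pi_{\Hy_i}$ for $E$ steps from the current state and node $h$.
\end{enumerate}
\item Choose $\Hy$ uniformly from the list $\Hy_1,\dots,\Hy_J$.
\item Play \emph{episodes}, each consisting of a reset and $E$ steps of $\pi_\Hy$. The \emph{surplus} of an episode is its total reward minus $(E+1)\Vx$.
\item If the sum of the surpluses in this cycle drops below $-(E+1)^3$, forget everything and begin a new cycle.
\end{enumerate}

\subsection{Reaching Every State Efficiently}

\noindent The cost of the learner is governed by $1/\kappa$. An explorer can guess the whole machine, but it is usually much cheaper to guess small pieces of it, one after another.

\begin{lemma}
\label{lm:explore}
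Every environment with at most $s$ states has a $\kappa$-explorer with
\[
1/\kappa\ \le\ \min\big\{\,2s\,n^{kn+1},\ \ D\,(2s)^{O(ns)}(\log D)^{(k-1)ns}\,\big\}.
\]
\end{lemma}
\begin{pf}
For the first bound, choose a transition function on $n$ nodes and a target pair $y$ uniformly at random. Stop at once if $y$ is unreachable in the resulting product. Otherwise follow the strategy of (F1) until $y$ is reached or $2D$ steps have passed. If the guess is right, Markov's inequality gives success with probability at least $1/2$. If $y$ is the initial pair, no step is taken.

For the second bound, let
\[
N=ns,\qquad r=\big\lceil N/\lceil\log D\rceil\big\rceil,\qquad W=\lceil N/r\rceil .
\]
Then $W\le2\log D$, $N\le rW\le N+r\le2N$, and $D^r\le D\,2^N$.

\emph{Controllers.} A controller has $W'\le W$ memory values, one of which is initial. Its update table has one entry for each pair of a memory value and an observation in $Z$, and one entry for $\reset$. Each entry is a memory value or is undefined. The letter $\nul$ leaves the memory unchanged. We require every memory value to be reachable from the initial one through the table. The controller also assigns actions in $A\cup\{\reset\}$ to at most $W$ pairs of a state and a memory value. It stops when an update or an action is undefined, or after $2D^2$ steps.

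Number the memory values in breadth-first order. Of the $kW'+1$ entries, $W'-1$ discover a new value, and their contents are determined once their positions are marked. Hence there are at most $W\,2^{kW+1}(W+1)^{(k-1)W+2}$ tables. There are at most $\sum_{i\le W}\binom{sW}{i}(|A|+1)^i\le(es(|A|+1))^W$ assignments of actions. So the number of controllers is
\[
\Gamma\le(2s)^{O(W)}\,W^{(k-1)W}.
\]
The explorer chooses $r'$ uniformly from $\{0,\dots,r\}$. It then runs $r'$ independent, uniformly random controllers in succession.

\emph{Progress of one controller.} Fix $\Hy$ and $y$ as in the definition of an explorer. Let $\varphi(x)\le D$ be the least expected time from $x$ to $y$ in $M\otimes\Hy$, and let $\alpha$ be the strategy of (F1). Sort the states other than $y$ by increasing $\varphi$. Cut this list into at most $r$ consecutive groups $G_1,G_2,\dots$ of size at most $W$, and put $G_0=\{y\}$.

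Start in $x\in G_i$ with $i\ge1$, and follow $\alpha$ until the first time $\tau\ge1$ at which the state $X_\tau$ is outside $G_i$. Then $\varphi(x)=\mathbb{E}[\tau]+\mathbb{E}[\varphi(X_\tau)]$. If $X_\tau$ lies in a group of higher index, then $\varphi(X_\tau)\ge\varphi(x)$. So the probability $\mu$ that it lies in a group of lower index satisfies
\[
(1-\mu)\,\varphi(x)\le\mathbb{E}[\varphi(X_\tau)]\le\varphi(x)-1 .
\]
This gives $\mu\ge1/D$. Since $\mathbb{E}[\tau]\le D$, we also have $\Pr[\tau>2D^2]\le1/(2D)$. Thus $\alpha$ leaves $G_i$ for a lower group within $2D^2$ steps with probability at least $1/(2D)$.

Some controller imitates $\alpha$ from $x$ and stops on leaving $G_i$, subject to the time limit. To obtain it, restrict $\Hy$ to the nodes that occur in $G_i$, and keep those reachable within this restriction from the node of $x$. Use them as memory values, and assign the actions of $\alpha$ to the pairs that belong to $G_i$. Therefore a random controller started in $x$ stops in a lower group with probability at least $1/(2D\Gamma)$.

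\emph{Chaining.} At most $r$ consecutive successes lead to $y$. The independent choice of $r'$ ends the exploration at that moment with probability $1/(r+1)$. We may therefore take
\[
1/\kappa=(r+1)(2D\Gamma)^r\le D\,(2s)^{O(N)}\,W^{(k-1)(N+r)} .
\]
Finally, $W^r\le2^{rW}\le2^{2N}$ and $W\le2\log D$. The choice $r'=0$ provides the first property of an explorer.
\end{pf}

\section{\uppercase{Formal Guarantees of the Learner}}
\label{sec:guarantees}

\noindent We prove two claims: {\bf (1)} with constant probability, Steps 1 and 2 select a hypothesis that is rarely contradicted while its own strategy is played, and {\bf (2)} with constant probability, such a hypothesis is then exploited forever.

\subsection{Consequence of the Tests}

\noindent Call $\Hy\in\Cl$ \emph{reliable} if, when $\pi_\Hy$ is played for $E$ steps from the initial state, the reward sequences of $\Hy$ and $\R$ differ with probability at most $1/E$.

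\begin{lemma}
\label{lm:learn}
The hypothesis chosen in Step 2 is reliable with probability at least $1/4$.
\end{lemma}
\begin{pf}
Call a hypothesis \emph{refutable} in round $j$ if, given the earlier rounds, one test of round $j$ contradicts it with probability at least $\rho$. It then survives that round with probability at most $e^{-\rho K}\le1/(2J|\Cl|)$. So with probability at least $1/2$, no $\Hy_j$ is refutable in its round $j$. We show that in this case at most $sn^2=J/2$ rounds choose an unreliable hypothesis. The lemma follows.

Let $q$ be a state and let $v,v'$ be nodes of $\R$. We say that $\Hy_i$ \emph{exposes} $(q,v,v')$ if there is a node $h$ such that playing $\pi_{\Hy_i}$ for $E$ steps from $(q,h)$ produces, with probability greater than $\eta$, a word on which $\R$ gives different reward sequences from $v$ and from $v'$. There are at most $sn^2$ triples. It therefore suffices to show that if $\Hy=\Hy_j$ is unreliable and not refutable, then it exposes a triple that no earlier $\Hy_i$ exposes.

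For each state $(q,h)$ of $M\otimes\Hy$, choose a node $g(q,h)$ of $\R$ such that, with probability at least $\kappa/n$, the explorer stops with $M$ in $q$, $\Hy$ in $h$ and $\R$ in $g(q,h)$. By the first property of an explorer, we can take $g(q_0,h_0)=u_0$.

Play $\pi_\Hy$ from the initial state. Let $(q_t,h_t)$ be the state of $M\otimes\Hy$ at time $t$, let $\zeta_t$ be the next letter, and put $v_t=g(q_t,h_t)$. Consider two conditions for $0\le t<E$.
\begin{itemize}
\item[(i)] $\delta_r^\R(v_t,\zeta_t)=\delta_r^\Hy(h_t,\zeta_t)$.
\item[(ii)] On the word $\zeta_{t+1}\cdots\zeta_{E-1}$, the machine $\R$ gives the same rewards from $\delta_u^\R(v_t,\zeta_t)$ as from $v_{t+1}$.
\end{itemize}
If both hold for all $t$, then backward induction shows that $\R$ from $v_t$ and $\Hy$ from $h_t$ agree on $\zeta_t\cdots\zeta_{E-1}$. As $v_0=u_0$, the two machines then agree on the whole run.

Since $\Hy$ is unreliable, there is a $t$ at which (i) or (ii) fails with probability greater than $1/E^2$. The same bound holds conditionally on $(q_t,h_t)=(q,h)$, for some state $(q,h)$. The action $\pi_\Hy(q,h)$ has at most $(k+1)s$ outcomes. So for some outcome $(\zeta,q')$, the conditional probability that it occurs and that (i) or (ii) fails exceeds $\eta$. In particular, this outcome has probability greater than $\eta$. Put
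\[
h'=\delta_u^\Hy(h,\zeta),\qquad v=g(q',h'),\qquad v'=\delta_u^\R(g(q,h),\zeta).
\]
With probability at least $\gamma$, a test reaches $(q,h,g(q,h))$ in part (a) and takes this action, with this outcome, in part (b). If (i) failed on this step, then $\Hy$ would be refutable, because $\gamma\ge\rho$. So it is (ii) that fails, and $\Hy$ exposes $(q',v,v')$. In particular $v\ne v'$.

Suppose that some $\Hy_i$ with $i<j$ exposes the same triple, by means of a node $h''$. After parts (a) and (b), a test is in $(q',h',v')$ with probability at least $\gamma$. It is in $(q',h',v)$ with probability at least $\kappa/(2n)\ge\gamma$. In either case, part (c) selects $i$ and $h''$ with probability at least $1/(nJ)$, and the word it then produces has the same distribution. Whenever $v$ and $v'$ give different rewards on this word, at least one of them disagrees with the prediction of $\Hy$ from $h'$. Adding the two disjoint cases, the test contradicts $\Hy$ with probability at least $\gamma\eta/(nJ)=\rho$. This is impossible, since $\Hy$ is not refutable.
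\end{pf}

\subsection{Keeping Up with the Expert}

\begin{theorem}
\label{th:upper}
For all $n,s\ge1$ and $D\ge2$,
\[
C(n,s,D)\le(nsD)^{O(1)}\cdot\min\big\{\,n^{kn},\ (2s)^{O(ns)}(\log D)^{(k-1)ns}\,\big\}.
\]
On every admissible pair, the learner that attains this bound also obtains mean payoff at least $\Vx$ with probability one.
\end{theorem}
\begin{pf}
Suppose that Step 2 chooses a reliable $\Hy$. If the rewards came from $\Hy$, then by (F2) an episode would have expected surplus at least
\[
E(\Vx+\varepsilon)-D-(E+1)\Vx\ \ge\ E\varepsilon-D-1=2,
\]
even without the reward of the reset. The other $E$ rewards differ from the true ones with probability at most $1/E$. So the true expected surplus is at least $1$.

The surpluses are independent and lie in an interval of length $E+1$. Put $B=(E+1)^3$. By Hoeffding's inequality, their sum ever drops below $-B$ with probability at most
\[
\sum_{i\ge1}\exp\Big(-\frac{2(B+i)^2}{i(E+1)^2}\Big)
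\le\sum_{i\ge1}\exp\Big(-\frac{4B+2i}{(E+1)^2}\Big)
\le\frac{(E+1)^2}{2}\,e^{-4(E+1)}\le\frac12 .
\]
With Lemma~\ref{lm:learn}, each cycle is the last with probability at least $1/8$. The expected number of cycles is thus at most $8$.

Step 1 takes at most $\Lambda=JK(2nsD^2+E+2)=(nsD)^{O(1)}/\kappa$ steps. At any moment of a cycle, the learner has fallen behind $\Vx$ by at most $\Lambda+B+E+1$ since that cycle began. Hence
\[
\mathbb{E}\Big[\sup_t\Big(t\,\Vx-\sum_{i\le t}r_i\Big)\Big]\le8(\Lambda+B+E+1).
\]
Lemma~\ref{lm:explore} now gives the bound. The supremum is finite with probability one, which gives the claim on the mean payoff.
\end{pf}

This proves the upper bounds in both main theorems. In Theorem~\ref{th:one}, $s$ is fixed and $D\le2^n$, so all factors other than $(\log D)^{(k-1)ns}$ are $2^{O(n)}=(\log D)^{o(n)}$. In Theorem~\ref{th:many}, use the second term of the minimum if $s\log\log n\le\log n$, and the first term otherwise.

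\section{\uppercase{Worst-Case Domains}}
\label{sec:domains}

\noindent We now prove the lower bounds. Both domains are locks assembled from copies of one gadget. Each has a \emph{dead} node, which only a reset can leave. Every transition that we do not specify leads to it. The agent receives no signal when it enters the dead node.

\subsection{The Ladder Room}

\noindent Let $b,\ell\ge1$ and $w\ge2$, and put $p=1/(b^2w^b)$. A \emph{room} has a \emph{wheel} of $w$ nodes, indexed by $\mathbb{Z}_w$, and a \emph{ladder} of $\ell$ nodes, called rungs $1,\dots,\ell$. Its entrance is wheel node $0$. Its \emph{type} is a function $f:\{1,\dots,\ell\}\times\{1,\dots,b\}\to\mathbb{Z}_w$. The room reads the letters of $M_{b,p}$ as follows.
\begin{itemize}
\item At wheel node $x$, every common letter leads to $x+1$. The letter $\up$ leads to rung $1$ if $x=0$, and to the dead node otherwise.
\item At rung $i$, the letter $z_j$ leads to wheel node $f(i,j)$. The letter $\up$ leads to rung $i+1$ if $i<\ell$, and \emph{exits} the room if $i=\ell$.
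\end{itemize}

An agent that knows $f$ waits until it is at wheel node $0$, tries until it falls or exits, and repeats. It never dies. Each repetition takes at most $w+\ell$ steps and exits with probability $p^{\ell+1}$. The expected time in the room is therefore at most
\begin{equation}
\label{eq:time}
(w+\ell)\,p^{-\ell-1}.
\end{equation}
An agent that does not know $f$ will fall in nearly every possible way before it exits, and each time it has to guess where it landed.

\begin{lemma}
\label{lm:room}
Let the type of a room be random, with no type having probability greater than $\beta$. A strategy that starts at the entrance, does not reset, and behaves independently of the type exits with probability at most $2^\ell\beta$. This remains true if there are further actions that lead to the dead node from everywhere in the room.
\end{lemma}
\begin{pf}
For each $i\ge0$, sample in advance an infinite list of independent outcomes of $\try$. When the strategy tries immediately after exactly $i$ consecutive letters $\up$, counted since it entered, give it the next unused entry of list $i$. This produces the correct distribution. The run is a function of the lists and the coins of the strategy, and does not depend on the type.

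For $1\le i\le\ell$, call list $i$ \emph{lucky} if some common letter does not occur in it before its first $\up$. These events are independent, and each has probability at most
\[
b\cdot\frac{p}{p+(1-p)/b}\ \le\ b^2p=w^{-b}.
\]
Let $Y$ be the number of lucky lists.

Fix the lists and the coins, and suppose that the run exits for some type. For every such type, it exits on completing its first block of $\ell+1$ consecutive letters $\up$. By then, each list $i\le\ell$ has been read at least up to its first $\up$. Let list $i$ not be lucky, and let $1\le j\le b$. Before the exit, the run contains a maximal block of $i$ letters $\up$, followed by $z_j$, then by some number $x\ge0$ of further common letters, and then by $\up$. It survives this last letter only if $f(i,j)+x\equiv0\pmod w$.

So the run determines $f(i,j)$ for all $j$ whenever list $i$ is not lucky, and at most $w^{bY}$ types allow it to exit. The probability of exiting is at most
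\[
\beta\,\mathbb{E}\big[w^{bY}\big]\le\beta\,(1+w^b\cdot w^{-b})^\ell=2^\ell\beta .
\]
\end{pf}

\subsection{The Tower}

\noindent This domain gives the lower bound in Theorem~\ref{th:one}. Let $L=\log D$, so that $2\log n\le L\le n$. Put
\[
b=k-1,\qquad \ell=\Big\lfloor\frac{L}{(\log L)^2}\Big\rfloor,\qquad w=\Big\lfloor\frac{L}{(\log L)^3}\Big\rfloor,\qquad m=\Big\lfloor\frac{n-2}{w+\ell}\Big\rfloor .
\]
The environment is $M_{b,p}$ with $p=1/(b^2w^b)$. The lock has $m$ rooms with independent, uniformly random types. It starts at the entrance of the first room. The exit of each room leads to the entrance of the next, and the last exit leads to the goal. There are at most $n$ nodes.

\begin{proposition}
\label{prp:tower}
For $|A|\ge2$, $k\ge2$ and $n^2\le D\le2^n$, we have $C(n,1,D)\ge(\log D)^{(k-1-o(1))n}$.
\end{proposition}
\begin{pf}
We first bound the diameter. By \eqref{eq:time}, an informed agent reaches the goal in at most $np^{-\ell-1}$ expected steps, and it passes every entrance and every rung on the way. A wheel node is fewer than $w$ steps from its entrance. The dead node is reached in at most $w/p$ expected steps by trying only at wheel node $1$. Allowing for an initial reset, the diameter is at most $2np^{-\ell-1}$. Since $(\ell+2)\log(1/p)=O(L/\log L)$, this is at most $D^{1/2+o(1)}$, even after multiplication by $2/p$. So all towers are admissible for large $n$.

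Next consider any attempt in the blind run of any agent. Whether and when it enters room $i$ depends only on the run and on the types of the earlier rooms. Conditionally on those types and on the run up to that moment, the type of room $i$ is still uniform. By Lemma~\ref{lm:room} with $\beta=w^{-b\ell}$, the attempt reaches the goal with probability at most
\[
\theta=(2w^{-b})^{\ell m}.
\]
We have $w=o(\ell)$ and $\ell=o(n)$, so $\ell m=(1-o(1))n$. Also $w=L^{1-o(1)}$. Hence $1/\theta=L^{(k-1-o(1))n}$, and Lemma~\ref{lm:lock} applies.
\end{pf}

As $C(n,s,D)$ is nondecreasing in $s$, Theorem~\ref{th:one} is proved.

\subsection{The Corridor Domain}

\noindent To make use of more states, we force the agent through the same rooms several times, in a fresh order each time. The environment remembers which pass is under way, and the machine stores the orders. Put
\[
b=1,\qquad w=\ell=\Big\lfloor\frac{\log n}{4\log\log n}\Big\rfloor,\qquad p=1/w,\qquad d=\min\{s,w\}.
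\]
There are $Q=w^w\le n^{1/4}$ types of room. Let $m$ be the largest multiple of $2Q$ with $3wm+2\le n$. For large $n$, we have $m\ge n/(4w)$.

The state of the environment is a counter in $\mathbb{Z}_d$, initially $-1$. The actions $\wait$ and $\try$ behave as in $M_{1,p}$ and leave the counter unchanged. A third action, $\walk$, adds one to the counter. It produces $\tock$ if the new value is $0$, and $\tick$ otherwise.

The lock has $m$ rooms, $m/Q$ of each type. Room $x$ also has a \emph{corridor} of nodes $[x,0],\dots,[x,d-1]$, and its exit leads to $[x,0]$. We write $[x,d]$ for the entrance of room $x$. This makes at most $3wm+2\le n$ nodes. Let $\sigma_0,\dots,\sigma_{d-1}$ be independent, uniformly random orderings of the rooms. The lock starts at the entrance of the first room of $\sigma_0$. For $0\le j<d$, the transitions at $[x,j]$ are these.
\begin{itemize}
\item The letter $\tick$ leads to $[x,j+1]$.
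\item If $x$ is followed by $x'$ in $\sigma_j$, then $\tock$ leads to $[x',j+1]$.
\item If $x$ is last in $\sigma_j$ and $j<d-1$, then $\tock$ leads to $[x',j+2]$, where $x'$ is first in $\sigma_{j+1}$.
\item If $x$ is last in $\sigma_j$ and $j=d-1$, then $\tock$ leads to the goal.
\end{itemize}

\begin{proposition}
\label{prp:corridor}
For $|A|\ge3$, $k\ge4$, $s\ge1$ and $D\ge n^2$, we have $\log C(n,s,D)=\Omega(n\min\{s\log\log n,\log n\})$.
\end{proposition}
\begin{pf}
Walking in a room is fatal, and so is waiting or trying in a corridor. Suppose that an attempt exits room $x$ with counter value $-j-1$, where $0\le j<d$. To survive it must walk. It sees $j$ letters $\tick$ and then, at $[x,j]$, the letter $\tock$.

If $x$ is not last in $\sigma_j$, the attempt enters the next room of $\sigma_j$ after $d$ steps in all, so the counter is again $-j-1$. If $x$ is last and $j<d-1$, it enters the first room of $\sigma_{j+1}$ after $d-1$ steps, so the counter is $-j-2$. No second $\tock$ occurs in either case. By induction, an attempt that reaches the goal passes through all rooms in the order $\sigma_0$, then in the order $\sigma_1$, and so on.

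By \eqref{eq:time}, an informed agent completes this tour in at most $dnp^{-w-1}\le n^{5/4+o(1)}$ expected steps. Every reachable product state whose node is a rung, an entrance or a corridor node lies on the tour. A state whose node is on a wheel is fewer than $w$ steps from the tour. The dead node is entered by walking at the start. At the dead node and at the goal, any counter value can be reached within $d$ steps. So the diameter is at most $n^{5/4+o(1)}$, even after multiplication by $2/p$, and all these locks are admissible for large $n$.

Now consider any attempt in the blind run of any agent, and one of the first $m/2$ visits of some pass. The length of each corridor walk depends only on its position in the tour. So whether and when this visit begins depends only on the run and on the rooms that come earlier in the tour. Condition on those rooms and on the run up to that moment. The present room is then uniform among the at least $m/2$ rooms not yet used in this pass. Each type therefore has probability at most $2/Q$. By Lemma~\ref{lm:room}, the attempt reaches the goal with probability at most
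\[
\theta=\big(2^{w+1}w^{-w}\big)^{dm/2}=2^{-\Omega(nd\log w)} .
\]
Since $\log w=\Theta(\log\log n)$ and $w\log w=\Theta(\log n)$, we have $d\log w=\Theta(\min\{s\log\log n,\log n\})$. Lemma~\ref{lm:lock} completes the proof.
\end{pf}

Together with Theorem~\ref{th:upper}, this proves Theorem~\ref{th:many}.

\section{\uppercase{Conclusion}}

\noindent We studied how much reward an agent must give up before it keeps pace with an expert value under an unknown reward machine. In environments of fixed size, with diameter bound $D$ between $n^2$ and $2^n$ and a margin of $1/D$, the answer is $(\log D)^{\Theta(n)}$. With a single state, the constant in the exponent is $k-1$. Uniform exploration can thus be improved greatly, but no agent achieves the $2^{O(n)}$ cost that is possible when observations can be produced at will.

Several questions remain. Our learner searches through all candidate machines, and we have not tried to make its computation time match its shortfall. It uses the margin and the bounds $n$ and $D$, and our upper bound does not cover an expert who names the optimal value exactly. We have not determined the constant in the exponent for two or more states. Finally, our bounds need not match when the number of states grows and the diameter is far larger than polynomial.

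\end{document}
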